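# Removing the Non-Gaussian Terms from Dyadic Specification Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degenerate design of Hounyo, Lin and Song (2026a), up to 78.5% of the limiting variance of the residual process comes from three non-Gaussian terms: a node interaction, a parameter-estimation term, and a curvature term. Their bootstrap reproduces the distribution of these terms. We ask whether the realized value of their sum can be computed from the data, and show that it can. One ridge regression recovers it uniformly over the index, with no rank, eigenvalue, or smoothness condition on the interaction. Subtracting it gives a Gaussian limit at the full dyadic rate in every degenerate case. The resulting Kolmogorov–Smirnov and Cramér–von Mises tests are asymptotically exact, even conditionally on the nodes, and the filtered process attains a local variance bound. These gains rely on degeneracy. Under local changes in the node population, the obstruction is an explicit cone of alternatives. A modified test remains valid and keeps Gaussian power outside this cone, and no valid test can do so along its generating directions.

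## 1 Introduction

Dyadic averages can have non-Gaussian limits when their node projections vanish (Menzel, 2021; Davezies et al., 2021). Hounyo, Lin and Song (2026a), henceforth HLS, find that specification testing adds two further non-Gaussian terms, due to parameter estimation and to curvature of the regression function. All three terms depend on latent node variables, and the last two also involve the unknown estimation error. HLS therefore treat them as noise and simulate their joint law. We ask whether this noise can be observed and removed.

Our first contribution is to recover it. The augmented bootstrap draw of HLS is a quadratic form in $n$ node multipliers. We construct one multiplier vector from the data at which this form, suitably centered, equals the realized non-Gaussian part of the statistic up to $o_p(1)$. The approximation is uniform over the index and uses only the sampling, regression, and degeneracy assumptions of HLS. The construction also applies to general degenerate dyadic empirical processes, and it can make the regression estimator converge faster than least squares.

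Our second contribution is Gaussian inference. After subtraction, only dyad-specific noise remains, and a filtered multiplier bootstrap gives asymptotically exact KS and CvM tests. We derive two sharp variance bounds. The filtered process attains the bound when degeneracy is maintained. The recentered HLS process attains it when the node population may also change locally. The gap between the bounds is exactly the variance of the non-Gaussian part.

Our third contribution is to determine what survives such local changes. The filtered tests are not valid under them. We give a test that is valid, still uses Gaussian critical values, and detects all sufficiently large local departures in directions outside an explicit cone. A power bound shows that the loss along the directions generating the cone is unavoidable.

Recent work obtains Gaussian inference under degeneracy in other ways. Hounyo, Lin, Song and Wang (2026) average over random matchings, which gives uniform validity at a slower rate. Hounyo, Lin and Song (2026b) and LeMinh (2026) study when the usual statistics are already approximately Gaussian. Hounyo and Lin (2026) use singular values to estimate the interaction variance. We keep the full rate and lower the variance, but do not claim the uniformity of the matching procedure.

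The closest precedents for removing an interaction are interactive fixed effects (Bai, 2009) and their extensions (Freeman and Kristensen, 2026), and control functionals, which use a known degenerate kernel to reduce Monte Carlo error (Oates et al., 2017). Here the kernels are unknown, form a continuum, and may have infinite rank. They also contain estimation and curvature components that are absent from the population marks. Our lower bounds use the ideas of Bhattacharyya (1946) and the local product example behind Proposition 4.1 of Menzel (2021).

Section 2 gives the model. Section 3 develops the filtered tests, and Section 4 studies efficiency and local validity. Section 5 evaluates the results analytically in the HLS design; we report no simulations. All proofs are in the supplement.

## 2 Model Setup

### 2.1 Sampling and regression model

We observe $Z_{ij}=Z_{ji}=(Y_{ij},X_{ij})$ for $1\le i<j\le n$, with $X_{ij}$ in a compact rectangle of $\mathbb R^k$. Write $\mathbb P_n$ for the average over dyads and $F_X$ for the law of $X$. The null hypothesis is
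$$H_0:\quad E[Y\mid X]=m(X,\theta)\quad\text{for some }\theta\in\Theta\subset\mathbb R^p.$$

**Assumption 1 (Sampling).** $Z_{ij}=\tau(U_i,U_j,U_{ij})$, where the $U_i$ and $U_{ij}$ are independent and uniform on $[0,1]$, and $\tau$ is symmetric in its first two arguments.

**Assumption 2 (Regression and moments).** $\Theta$ is compact, and $E[(Y-m(X,\theta))^2]$ has a unique minimizer $\theta_*$, which is interior. On a neighborhood of $\Theta$, $m$ is three times continuously differentiable in $\theta$, and $m$ and these derivatives are uniformly bounded. For some $q>4$, $E|Y|^q<\infty$. The matrix $Q=E[gg^\top]$ is positive definite, where $g$ is the gradient of $m$ at $\theta_*$.

Let $H$ be the Hessian of $m$ at $\theta_*$, $\varepsilon=Y-m(X,\theta_*)$, and $1_x=1\{X\preceq x\}$ for $x\in\mathbb R^k$. The adjusted weights and marks are
$$\beta(x)=Q^{-1}E[g1_x],\qquad q_x=1_x-\beta(x)^\top g,\qquad r_x=\varepsilon q_x .$$
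The null holds if and only if $\Delta(x)=E[\varepsilon1_x]$ vanishes identically. Hats denote sample versions at the least-squares estimator $\widehat\theta$. With probability tending to one, $\widehat\theta$ is interior and $\widehat Q$ is invertible. We work on that event, where
$$\widehat R_n(x)=\mathbb P_n[\widehat\varepsilon1_x]=\mathbb P_n\widehat r(x).$$

### 2.2 The degenerate case

**Assumption 3 (Degenerate null).** $H_0$ holds, and $E[r_x(Z_{12})\mid U_1]=0$ for every $x$.

Let $P$ be a law satisfying Assumptions 1–3. Define
$$\gamma_x(U_i,U_j)=E[r_x\mid U_i,U_j],\qquad e_{ij}(x)=r_x(Z_{ij})-\gamma_x(U_i,U_j),$$
$$v(U_i)=Q^{-1}E[g\varepsilon\mid U_i],\qquad d_x(U_i)=E[gq_x\mid U_i],\qquad C(x)=E[Hq_x].$$
The three non-Gaussian terms of HLS combine into one symmetric kernel:
$$\kappa_x(u,u')=\underbrace{\gamma_x(u,u')}_{\text{interaction}}-\underbrace{2\{d_x(u)^\top v(u')+d_x(u')^\top v(u)\}}_{\text{estimation}}-\underbrace{2v(u)^\top C(x)v(u')}_{\text{curvature}}.\tag{1}$$
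It has mean zero in each argument. We identify kernels with their integral operators on $L_2[0,1]$, and write $\|\cdot\|_2$ for $L_2$ norms.

For $w\in\mathbb R^n$ and a dyad function $f$, put
$$V_n^w(f)=\frac1n\sum_{i\ne j}w_iw_jf_{ij}.$$
With $\mathbf 1$ the vector of ones, define
$$W_n(x)=V_n^{\mathbf 1}(\kappa_x),\qquad G_n(x)=V_n^{\mathbf 1}(e(x)).$$
The process $G_n$ converges to a centered Gaussian process $\mathbb G$ with covariance $2E[e_{12}(x)e_{12}(y)]$. The limit of $W_n(x)$ is independent of $\mathbb G$, has variance $2\|\kappa_x\|_2^2$, and is non-Gaussian unless $\kappa_x=0$. Our aim is to estimate the random function $W_n$.

### 2.3 Local sequences

A *local sequence* $(h,s,b)$ perturbs $P$ in three ways:

1. The node variables have density $1+h/\sqrt n$, where $h$ is bounded and centered.
2. Given the nodes, $U_{ij}$ has density $1+s(U_i,U_j,\cdot)/n$. Here $s$ is bounded and symmetric in the nodes, with $E[s\mid U_1,U_2]=0$.
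3. The outcome is shifted by $b_n(X_{ij})/n$, where $b_n\to b$ in $L_2(F_X)$.

The choice $h=s=b_n=0$ gives $P$. Expectations $E$, and the functions defined above, always refer to $P$. The *drift* of the sequence is
$$\mu(x)=E[bq_x]+E[e_{12}(x)s].$$

## 3 Recovery and Gaussian Inference

Assumptions 1–3 are maintained for $P$ throughout Sections 3 and 4. Weak convergence of processes is in $\ell^\infty(\mathbb R^k)$, with norm $\|\cdot\|_\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 A matrix form of the estimated process

Let $\widehat v_i$ and $\widehat d_i(x)$ be the averages of $\widehat Q^{-1}\widehat g\widehat\varepsilon$ and $\widehat g\widehat q_x$ over the dyads containing node $i$. Let $\widehat C(x)=\mathbb P_n[\widehat H\widehat q_x]$. Define the symmetric $n\times n$ matrix
$$\widehat A_{ij}(x)=\frac{1\{i\ne j\}\,\widehat r_{ij}(x)}{n-1}-\frac2n\Big\{\widehat d_i(x)^\top\widehat v_j+\widehat d_j(x)^\top\widehat v_i+\widehat v_i^\top\widehat C(x)\widehat v_j\Big\}.\tag{2}$$
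For $\xi\sim N(0,I_n)$ independent of the data, $\xi^\top\widehat A(x)\xi/n$ is the augmented draw of HLS with uncentered marks. Both $\widehat v_i$ and $\widehat d_i(x)$ sum to zero over $i$. Hence $\widehat A(x)\mathbf 1$ is the vector of node averages of $\widehat r(x)$, and $\mathbf 1^\top\widehat A(x)\mathbf 1=n\widehat R_n(x)$.

Let $A(x)$ be the infeasible matrix with zero diagonal and off-diagonal entries $\{\kappa_x(U_i,U_j)+e_{ij}(x)\}/n$.

**Proposition 1 (Matrix expansion).** *Along every local sequence, uniformly in $x$,*
$$\|\widehat A(x)-A(x)\|_F+|\{\widehat A(x)-A(x)\}\mathbf 1|=O_p(n^{-1/2}),\tag{3}$$
$$n\widehat R_n(x)-\operatorname{tr}\widehat A(x)=W_n(x)+G_n(x)+E[bq_x]+o_p(1).\tag{4}$$

The second bound in (3) is the key fact. Since $|\mathbf 1|=\sqrt n$, the first bound alone would give only $O_p(1)$. Estimation error leaves a pattern in the node averages of the marks, and (3) says that this pattern is governed by the same kernel as the non-Gaussian limit.

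### 3.2 The filtered process

Fix a probability measure $\nu$ with full support on $\mathbb R^k$ and a deterministic ridge parameter $\eta=\eta_n>0$. Set
$$\widehat K=\int\widehat A(x)^2\,d\nu(x),\qquad \widehat S=\widehat K(\widehat K+\eta I)^{-1}.$$
The integral is a finite sum because $\widehat A$ is piecewise constant. The vector $\widehat\xi=\widehat S\mathbf 1$ solves a ridge regression of the node averages on the bootstrap matrix:
$$\widehat\xi=\arg\min_w\int|\widehat A(x)\mathbf 1-\widehat A(x)w|^2\,d\nu(x)+\eta|w|^2 .$$
Define the recovered term, the *filtered process*, and its bootstrap version by
$$\begin{aligned}
\widehat W_n(x)&=\widehat\xi^\top\widehat A(x)\widehat\xi-\operatorname{tr}\{\widehat S\widehat A(x)\widehat S\},\\
\widehat G_n(x)&=n\widehat R_n(x)-\operatorname{tr}\widehat A(x)-\widehat W_n(x)=\mathbf 1^\top\widehat B(x)\mathbf 1-\operatorname{tr}\widehat B(x),\\
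\widehat G_n^*(x)&=\xi^\top\widehat B(x)\xi-\operatorname{tr}\widehat B(x),
\end{aligned}\tag{5}$$
where $\widehat B(x)=\widehat A(x)-\widehat S\widehat A(x)\widehat S$.

The population counterparts are $K=\int\kappa_x^2\,d\nu$, with the square taken as an operator, and $S=K(K+\eta)^{-1}$. Let $\kappa_x^\eta$ be the kernel of $S\kappa_xS$.

**Proposition 2 (Effect of the filter).** *Suppose $\eta_n$ is bounded and $n\eta_n^4\to\infty$. Along every local sequence, uniformly in $x$,*
$$\widehat W_n(x)=V_n^{\mathbf 1}(\kappa_x^\eta)+o_p(1),\qquad \widehat G_n^*(x)=V_n^\xi\{\kappa_x-\kappa_x^\eta+e(x)\}+o_p(1).$$

**Assumption 4 (Regularization).** $\eta_n\to0$ and $n\eta_n^4\to\infty$.

**Theorem 1 (Recovery of the non-Gaussian terms).** *Under Assumption 4, along every local sequence,*
$$\|\widehat W_n-W_n\|_\infty\to_p0,\qquad\sup_x|\widehat G_n(x)-G_n(x)-E[bq_x]|\to_p0,$$
*and $\widehat G_n\rightsquigarrow\mathbb G+\mu$.*

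One choice, such as $\eta_n=n^{-1/5}$, works for every $P$, however slowly the eigenvalues of $\kappa_x$ decay. For intuition, take $\kappa(u,u')=f(u)f(u')$. The leading eigenpair of the data matrix then estimates the values $f(U_i)$ up to sign. Degeneracy tells us that $Ef=0$, so the sample mean of these values is an observed sampling error.

Part of the estimation error is observable in the same way. Let $\Pi$ be the orthogonal projection onto the closure of the range of $K$, applied componentwise to vectors.

**Corollary 1 (Parameter estimation).** *Let $\widetilde\theta=\widehat\theta-\frac2n\sum_i\widehat\xi_i\widehat v_i$. Under $P$ and Assumption 4,*
$$\sqrt n(\widetilde\theta-\theta_*)=\frac2{\sqrt n}\sum_i(v-\Pi v)(U_i)+o_p(1).$$

Least squares has the same expansion with $v$ in place of $v-\Pi v$. Thus $\widetilde\theta$ has weakly smaller asymptotic variance, and converges faster than $\sqrt n$ when $\Pi v=v$.

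**Corollary 2 (Degenerate dyadic empirical processes).** *Under Assumptions 1 and 4, let $\mathcal F$ be a pointwise measurable VC-type class with envelope in $L_q$, $q>4$. Suppose $E[f\mid U_1]=Ef$ for all $f\in\mathcal F$. Construct $\widehat W_n(f)$ from*
$$\widehat A_{ij}(f)=1\{i\ne j\}\frac{f(Z_{ij})-\mathbb P_nf}{n-1},$$
*with $\nu$ charging each member of a countable $L_2$-dense subclass. Then $n(\mathbb P_nf-Ef)-\widehat W_n(f)$ converges in $\ell^\infty(\mathcal F)$ to a centered Gaussian process with covariance $2E[\operatorname{Cov}(f,f'\mid U_1,U_2)]$.*

This removes the entire chaos component from the degenerate limit of Davezies et al. (2021) for undirected dyads.

### 3.3 Filtered multiplier bootstrap

Let $\Psi(z)$ denote either $\|z\|_\infty$ (KS) or $\int z^2dF_X$ (CvM). Let $\Psi_n$ replace $F_X$ by the empirical distribution of the covariates.

**Algorithm 1 (Filtered test).**

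1. Estimate the regression and form $\widehat A(x)$ in (2).
2. Compute $\widehat S$ and the processes in (5).
3. Reject if $\Psi_n(\widehat G_n)>c_n^*$, where $c_n^*$ is the conditional $(1-\alpha)$ quantile of $\Psi_n(\widehat G_n^*)$.

**Theorem 2 (Validity and local power).** *Suppose Assumption 4 holds and $\Psi(\mathbb G)$ is not almost surely zero. Let $c_\alpha$ be its $(1-\alpha)$ quantile. Along every local sequence, $c_n^*\to_pc_\alpha$ and*
$$\Pr\{\Psi_n(\widehat G_n)>c_n^*\}\to\Pr\{\Psi(\mathbb G+\mu)>c_\alpha\}\ge\alpha.$$
*Under $P$,*
$$\Pr\{\Psi_n(\widehat G_n)>c_n^*\mid U_1,\ldots,U_n\}\to_p\alpha .$$

Under independent dyads, $\kappa_x=0$ and filtering costs nothing asymptotically. If instead each dyad is a function of its two nodes, then $\mathbb G=0$, and Theorem 1 gives $\widehat G_n\to_p\mu$. Departures of order $1/n$ are then estimated consistently on their own scale.

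**Remark 1 (Fixed ridge parameter).** Bootstrap consistency does not require $\eta\to0$. For fixed $\eta>0$, $\widehat G_n$ and $\widehat G_n^*$ have the same limit under $P$, with the smaller kernel $\kappa_x-\kappa_x^\eta$ in place of $\kappa_x$.

**Remark 2 (Unknown regime).** Use Algorithm 1 when $\sup_x|\widehat A(x)\mathbf 1|^2\le\sqrt n\,\mathbb P_n\widehat\varepsilon^2$, and the corrected first-order test of HLS otherwise. With probability tending to one, this rule selects Algorithm 1 along local sequences. It selects the HLS test under fixed nondegenerate nulls and fixed alternatives. It therefore inherits the pointwise properties of both tests.

## 4 Efficiency and Local Validity

### 4.1 Two variance bounds

Let $\Delta_n(x)$ be the population moment under the $n$th law of a local sequence, evaluated at that law's least-squares parameter.

**Proposition 3 (Local population moments).** *For every $x$,*
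$$n\Delta_n(x)\to\mu(x)+\langle h,\kappa_xh\rangle.$$
*For every $h$, there is a choice of $b_n$ such that $(h,0,b)$ satisfies $H_0$ for all large $n$.*

Thus $\kappa_x$ also measures how much misspecification a change in the node population creates.

Call a statistic $T_n$ *locally unbiased* for a family of local sequences if $T_n-n\Delta_n(x)$ has a mean-zero limit law along each of them. Write $\mathcal V(T)$ for the variance of its limit law under $P$.

**Theorem 3 (Sharp variance bounds).** *Fix $x$ and suppose Assumption 4 holds.*

*(i) If $T_n$ is locally unbiased for all sequences $(0,s,0)$, then $\mathcal V(T)\ge2Ee_{12}(x)^2$. The statistic $\widehat G_n(x)$ is locally unbiased for this family and attains the bound.*

*(ii) If $T_n$ is locally unbiased for all sequences $(h,s,0)$, then $\mathcal V(T)\ge2Ee_{12}(x)^2+2\|\kappa_x\|_2^2$. The statistic $n\widehat R_n(x)-\operatorname{tr}\widehat A(x)$ is locally unbiased for this family and attains the bound.*

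*Both bounds hold even if $T_n$ may use the latent variables.*

In part (i), the node projections of the marks are $O(1/n)$, which is negligible at the scale of the test. Within this family, observing the node variables would not improve on filtering.

### 4.2 Tests valid along every local null

By Proposition 3, a local sequence satisfying $H_0$ has drift $\mu(x)=-\langle h,\kappa_xh\rangle$. Algorithm 1 treats this drift as a departure. Whenever $\Psi(\mu)>0$, its limiting rejection probability tends to one as $h$ is scaled up. It is therefore not uniformly valid near degeneracy.

The drifts responsible lie in the cone
$$\mathcal C=\overline{\{x\mapsto-\langle h,\kappa_xh\rangle:h\in L_2[0,1]\}},$$
with closure and distances in the supremum norm. Put $\rho_n=(n\eta_n^4)^{1/8}$ and define
$$D_n=\min_{|u|\le\rho_n}\ \sup_x\big|\widehat G_n(x)+u^\top\widehat S\widehat A(x)\widehat Su\big|.$$
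The *cone test* rejects when $D_n$ exceeds the KS critical value $c_n^*$ of Algorithm 1.

**Theorem 4 (Local validity and its cost).** *Suppose Assumption 4 holds.*

*(i) Along every local sequence, $D_n\rightsquigarrow\operatorname{dist}(\mathbb G+\mu,\mathcal C)$. If $\mathbb G\not\equiv0$, the cone test has asymptotic level at most $\alpha$ along every local sequence satisfying $H_0$, and along any local sequence*
$$\limsup_n\Pr\{D_n\le c_n^*\}\le\Pr\{\|\mathbb G\|_\infty\ge\operatorname{dist}(\mu,\mathcal C)-c_\alpha\}.$$

*(ii) For every bounded centered $h$, there is a sequence $(0,0,b)$ with drift $-\langle h,\kappa_xh\rangle$ and the following property. Any test with asymptotic level at most $\alpha$ along every local null has limiting power against it at most*
$$\Phi(\|h\|_2-z_{1-\alpha}),$$
*where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.*

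Consider a drift $t\mu$ with $t\to\infty$. If $\mu\notin\mathcal C$, the limiting type II error of the cone test is at most $e^{-ct^2}$ for some $c>0$. For the drifts in part (ii), replacing $h$ by $\sqrt t\,h$ shows that every locally valid test has error at least $e^{-c't}$.

The contrast is sharpest without dyad noise. Then $D_n\to_p\operatorname{dist}(\mu,\mathcal C)$, so any $1/n$ departure outside the cone is separated from every local null with vanishing error. The departures in part (ii) cannot be. These validity statements concern the sequences of Section 2.3, not all near-degenerate arrays.

## 5 An Analytic Example

The non-Gaussian design of HLS has
$$X_{ij}=\chi_i+\chi_j+\chi_{ij},\qquad Y_{ij}=(1+X_{ij})^2+(1+X_{ij})\{\lambda(\omega_i+\omega_j)+\omega_{ij}\}.$$
The $\chi_i$ are random signs, $\chi_{ij}$ is a sum of two random signs, and the $\omega$ variables are uniform on $(-1,1)$. All are independent. The fitted model is $(\theta_0+\theta_1X)^2$.

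Put $a_x=Eq_x$ and $t_x=E[X^2(1+X)q_x]$. HLS compute $\gamma_x$, $d_x$, $C(x)$, and $v=\lambda(\omega/2,\omega\chi/8)^\top$. Substitution in (1) gives
$$\langle h,\kappa_xh\rangle=-\frac{\lambda t_x}{12}\langle h,\omega\chi\rangle\langle h,\chi\rangle-\lambda^2a_x\langle h,\omega-\omega\chi/4\rangle^2 .$$

Theorem 1 turns the variance shares reported by HLS into the gains in Table 1. Filtering also removes the nonzero limiting mean.

**Table 1. Integrated limiting variance in the HLS design**

| $\lambda$ | Share removed | Unfiltered / filtered variance |
|---|---|---|
| 1 | 3.9% | 1.04 |
| 4 | 37.1% | 1.59 |
| 10 | 78.5% | 4.65 |

At $x=-4$, both $a_x=1/52$ and $t_x=-87/52$ are nonzero. The range of $\kappa_{-4}$ is therefore spanned by $\omega$, $\chi$, and $\omega\chi$, so $\Pi v=v$. Least squares converges at the $\sqrt n$ rate, whereas $\widetilde\theta-\theta_*=o_p(n^{-1/2})$.

The cone is the half-plane $\mathcal C=\{c_1t+c_2a:c_1\in\mathbb R,\ c_2\ge0\}$. Since $q_x$ is orthogonal to $1+X$ and $X(1+X)$, the departure $b=\pm X^2$ has drift $\pm a$. The direction $+X^2$ lies in the cone. Its drift has the opposite sign to the curvature term, which is consistent with the low power that HLS report against $0.1X^2$ at $\lambda=10$.

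The direction $-X^2$ lies outside the cone. Otherwise $(1+c_2)+c_1X^2(1+X)$ would equal a combination of $1+X$ and $X(1+X)$ at five points. The two polynomials would then coincide, and evaluation at $-1$ would give $1+c_2=0$.

## 6 Conclusion

When the marks are degenerate, the combined effect of node interaction, parameter estimation, and curvature is asymptotically a function of the data. Removing it gives an efficient Gaussian process and tests that are asymptotically exact given the nodes. If local changes in the node population must be allowed, Gaussian critical values remain usable after profiling over the cone generated by the same kernel.

---

# Supplementary Materials

Section SA collects preliminary results. Section SB proves the matrix expansion, and Section SC analyzes the filter. Section SD proves the results on inference and efficiency. The letter $c$ in a bound denotes a constant independent of $n$ and $x$. Operator norms are written $\|\cdot\|$.

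## SA Technical Foundations

### SA.1 Results from HLS

A class is VC type if its $L_2$ covering numbers, relative to its envelope, are bounded by a fixed polynomial in $1/\epsilon$ uniformly over probability measures. We use three facts.

**(F1)** (HLS, Lemmas 3, 4, and 9.) The marks, the scores, the products $gq_x$, $Hq_x$, and $\varepsilon H$, and their conditional expectations given nodes form VC-type classes with envelopes in $L_q$. So do their sums and the kernels (1). For any such class, with $\bar f_i$ the average over dyads containing $i$,
$$\sup_f|\mathbb P_nf-Ef|=O_p(n^{-1/2}),\qquad\sum_i\sup_f|\bar f_i-E[f\mid U_i]|^2=O_p(1),$$
$$\sup_f\Big|\mathbb P_nf-Ef-\frac2n\sum_i\{E[f\mid U_i]-Ef\}\Big|=O_p(n^{-1}).$$

**(F2)** (HLS, Theorem 5 and Lemmas 5 and 6, applied to the latent variables.) Consider a VC-type class of symmetric dyad functions with envelope in $L_q$ and $E[f\mid U_1]=0$. The processes $V_n^{\mathbf 1}$ and $V_n^\xi$ are asymptotically $L_2$-equicontinuous. They have the same weak limit, conditionally in probability for $V_n^\xi$. This limit is the double Wiener integral of $E[f\mid U_1,U_2]$ plus an independent centered Gaussian process with covariance $2E[\operatorname{Cov}(f,f'\mid U_1,U_2)]$. The convergence of $V_n^{\mathbf 1}$ is joint with that of the centered sums $n^{-1/2}\sum_ih(U_i)$ to the corresponding single Wiener integrals.

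**(F3)** (HLS, Proposition 1 and its proof.) Under $P$, every bounded function $f(X)$ satisfies
$$E[\varepsilon f(X)\mid U_1]=E[fg^\top]v(U_1).\tag{S1}$$
With $\delta=\widehat\theta-\theta_*$, uniformly in $x$,
$$\widehat R_n(x)=\mathbb P_nr_x-\mathbb P_n[gq_x]^\top\delta-\tfrac12\delta^\top C(x)\delta+o_p(n^{-1}).\tag{S2}$$

### SA.2 Contiguity

The log likelihood ratio of the latent variables under $(h,s,b)$, relative to $P$, is
$$\frac1{\sqrt n}\sum_ih(U_i)-\frac{\|h\|_2^2}2+\frac1n\sum_{i<j}s_{ij}-\frac{\|s\|_2^2}4+o_p(1).\tag{S3}$$
This follows by expanding the logarithms, since $h$ and $s$ are bounded. By (F2), the two sums converge to independent normal variables with variances $\|h\|_2^2$ and $\|s\|_2^2/2$. The latent laws are therefore mutually contiguous.

For given $b_n$, the data are the same function of the latent variables under both laws. It thus suffices to prove all $O_p$ and $o_p$ statements with $h=s=0$, which we do below.

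### SA.3 A maximal bound

**Lemma S1.** *Let $\mathcal F$ be a pointwise measurable VC-type class of dyad functions with envelope $F$. Let $\psi_{ij}$ be a fixed Hilbert-valued function of $(U_i,U_j)$. Then*
$$E\sup_f\Big\|\frac1{n(n-1)}\sum_{i\ne j}f_{ij}\psi_{ij}-E[f\psi]\Big\|\le c\,n^{-1/2}\{E[F^2\|\psi\|^2]\}^{1/2}.$$

*Proof.* Write the average as an average, over permutations of the nodes, of means over $\lfloor n/2\rfloor$ disjoint ordered pairs. By Jensen's inequality, it suffices to treat one such i.i.d. mean.

Index its terms by $l$ and symmetrize with random signs. By the Kahane–Khintchine inequality, the norm of the symmetrized sum has conditionally sub-Gaussian increments for the metric $\{\sum_l(f_l-f_l')^2\|\psi_l\|^2\}^{1/2}$. This is the $L_2$ metric of a finite measure, so the VC covering bound applies. Dudley's inequality bounds the conditional expected supremum by $c\{\sum_lF_l^2\|\psi_l\|^2\}^{1/2}$. Take expectations and divide by $\lfloor n/2\rfloor$. ∎

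## SB Expansion of the Estimated Matrix

*Proof of Proposition 1.* Put $v_i=v(U_i)$ and $\ell_x=\gamma_x-\kappa_x$. The off-diagonal entries of $A(x)$ are $(r_x-\ell_x)_{ij}/n$. All bounds below are uniform in $x$, and $\delta$ is held fixed inside population expectations.

*(i) Estimated coefficients.* The shift $b_n/n$ changes the criterion and the score uniformly by $O_p(n^{-1})$. Thus $\widehat\theta$ is consistent, and its score equation reads
$$0=\mathbb P_n[g\varepsilon]-\{Q+O_p(n^{-1/2})\}\delta+O_p(|\delta|^2+n^{-1}).$$
By (F1),
$$\delta=\frac2n\sum_jv_j+O_p(n^{-1}).\tag{S4}$$
Next, $\widehat Q(\widehat\beta-\beta)=\mathbb P_n[\widehat g(1_x-\widehat g^\top\beta)]$. Expanding the right side in $\theta$ gives
$$Q(\widehat\beta-\beta)=\frac2n\sum_jd_x(U_j)+C(x)\delta-E[g\,\beta^\top H\delta]+O_p(n^{-1}).\tag{S5}$$
Expanding the mark in $(\theta,\beta)$ gives
$$\widehat r_{ij}(x)-r_x(Z_{ij})=-(\widehat\beta-\beta)^\top(g\varepsilon)_{ij}-\delta^\top(gq_x+\varepsilon H\beta)_{ij}+\mathrm{rem}_{ij}.\tag{S6}$$
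Here $|\mathrm{rem}_{ij}|\le O_p(n^{-1})\{1+|\varepsilon_{ij}|+|b_n(X_{ij})|\}$, with the same $O_p$ factor for all dyads.

*(ii) Frobenius norm.* By (S6), $\mathbb P_n(\widehat r-r_x)^2=O_p(n^{-1})$. The coefficient rates and (F1) give
$$\sum_i|\widehat v_i-v_i|^2+\sum_i|\widehat d_i(x)-d_x(U_i)|^2=O_p(1),\qquad\widehat C(x)-C(x)=O_p(n^{-1/2}).$$
The finite-rank part of (2) is therefore within $O_p(n^{-1/2})$ of $(-\ell_x(U_i,U_j)/n)_{ij}$ in Frobenius norm. The diagonal of the latter matrix has Euclidean norm $O_p(n^{-1/2})$, because $E|v|^4<\infty$. Replacing $n-1$ by $n$ costs $O_p(n^{-1})$. This proves the first bound in (3).

*(iii) Row sums.* Average (S6) over $j\ne i$. By (F1), replacing the node averages on its right side by conditional expectations costs $O_p(n^{-1/2})$ in Euclidean norm over $i$. The remainder has the same order. Applying (S1) to the entries of $H$ gives, up to such an error,
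$$\{\widehat A(x)\mathbf 1\}_i=\bar r_i(x)-v_i^\top Q(\widehat\beta-\beta)-d_x(U_i)^\top\delta-v_i^\top E[g\,\beta^\top H\delta].$$
Substitute (S5). The two terms involving $E[g\,\beta^\top H\delta]$ cancel. By (S4), what remains is
$$\bar r_i(x)-\frac1n\sum_j\ell_x(U_i,U_j),$$
with an error of the same order. The term $j=i$ was bounded in step (ii). Also $\sum_i\bar r_i(x)^2=O_p(1)$ by (F1) and degeneracy, so replacing $n-1$ by $n$ is again negligible. This proves the second bound in (3). It also shows that $\sup_x|A(x)\mathbf 1|=O_p(1)$.

*(iv) The process.* Let $\widehat\theta^0$ be the estimator from the unshifted outcomes, and put
$$\Gamma_n(\theta)=\mathbb P_n[\{\varepsilon+m(X,\theta_*)-m(X,\theta)\}(1_x-\beta^\top g_\theta)],$$
where $g_\theta$ is the gradient at $\theta$. By the score equations, the unshifted residual process is $\Gamma_n(\widehat\theta^0)$. The shifted process is $\Gamma_n(\widehat\theta)+n^{-1}\mathbb P_n[b_n(1_x-\beta^\top\widehat g)]$.

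The gradient of $\Gamma_n$ at $\theta_*$ has mean zero, so it is $O_p(n^{-1/2})$ on $O_p(n^{-1/2})$ neighborhoods of $\theta_*$. By (S4), $\widehat\theta-\widehat\theta^0=O_p(n^{-1})$. The shift therefore adds $E[bq_x]+o_p(1)$ to $n\widehat R_n(x)$. Now (S2), (S4), and (F1) give
$$n\widehat R_n(x)=V_n^{\mathbf 1}(r_x)-\frac1n\sum_{i,j}\ell_x(U_i,U_j)+E[bq_x]+o_p(1).$$
By step (ii) and Cauchy–Schwarz, $\operatorname{tr}\widehat A(x)=-n^{-1}\sum_i\ell_x(U_i,U_i)+o_p(1)$. Subtraction proves (4). ∎

## SC Analysis of the Filter

### SC.1 A common representation

Let $\mathcal H=L_2(\nu\otimes du)$. Let $\varphi(u)\in\mathcal H$ be the function $(x,u')\mapsto\kappa_x(u',u)$, and put $\varphi_i=\varphi(U_i)$. Then $E\varphi_i=0$ and $E\|\varphi_i\|^q<\infty$. Define $L:\mathcal H\to L_2[0,1]$ and $J:\mathcal H\to\mathbb R^n$ by
$$(Lf)(u)=\langle\varphi(u),f\rangle,\qquad(Jf)_i=n^{-1/2}\langle\varphi_i,f\rangle .$$
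We have $LL^*=K$. Put
$$\Sigma=L^*L=E[\varphi_1\otimes\varphi_1],\qquad\Sigma_n=J^*J=\frac1n\sum_i\varphi_i\otimes\varphi_i,\qquad K_n=JJ^*.$$
A second-moment calculation in Hilbert–Schmidt norm gives $\|\Sigma_n-\Sigma\|=O_p(n^{-1/2})$.

Let $\sigma(u)=L(\Sigma+\eta)^{-1}\varphi(u)$ and $\sigma_i=\sigma(U_i)$. Since $S=L(\Sigma+\eta)^{-1}L^*$, we have $(Sh)(u)=\langle\sigma(u),h\rangle$ and
$$\kappa_x^\eta(u,u')=\langle\sigma(u),\kappa_x\sigma(u')\rangle,\quad E\sigma_i=0,\quad E[\sigma_i\otimes\sigma_i]=S^2,\quad\|\sigma_i\|_2\le\eta^{-1/2}\|\varphi_i\|.\tag{S7}$$

**Lemma S2.** $\|\widehat K-K_n\|_F+|(\widehat K-K_n)\mathbf 1|=O_p(n^{-1/2})$.

*Proof.* Use $\widehat A^2-A^2=\widehat A(\widehat A-A)+(\widehat A-A)A$. By (3) and the bounds $\|A\|_F+|A\mathbf 1|=O_p(1)$, we may replace $\widehat K$ by $\int A(x)^2d\nu$.

Fix $x$. Put $a_{ij}=nA_{ij}(x)$ and $k_{il}=\int\kappa_x(U_i,u)\kappa_x(u,U_l)\,du$, so that $(K_n)_{il}=n^{-1}\int k_{il}\,d\nu$. For distinct $i,j,l$, let $t_{ijl}=a_{ij}a_{jl}-k_{il}$. For $i\ne l$,
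$$(A^2)_{il}-\frac{k_{il}}n=\frac1{n^2}\sum_{j\notin\{i,l\}}t_{ijl}-\frac{2k_{il}}{n^2}.$$

The variable $t_{ijl}$ integrates to zero over $(U_j,U_{ij},U_{jl})$. By degeneracy, it also integrates to zero over $(U_l,U_{jl})$. Hence $E[t_{ijl}t_{ij'l'}]=0$ unless $\{j,l\}=\{j',l'\}$. Its second moment is bounded uniformly in $x$, because the envelope has a fourth moment.

It follows that each off-diagonal entry of $A^2-(k_{il}/n)$ has second moment $O(n^{-3})$. Each diagonal entry and each row sum has second moment $O(n^{-2})$. Sum these bounds, integrate over $\nu$, and apply Jensen's inequality. ∎

For $w\in\mathbb R^n$, define
$$[w]=\|J^*w\|+\sqrt n\,|(\widehat K-K_n)w|,\qquad f_w=(\Sigma+\eta)^{-1}J^*w,\qquad\zeta_w=Lf_w=\frac1{\sqrt n}\sum_iw_i\sigma_i .$$
Write $E^*$ for expectation over $\xi$. Lemma S2 and $E\varphi_i=0$ imply
$$[\mathbf 1]=O_p(1),\qquad E^*[\xi]^2=O_p(1),\qquad\sup_{|u|\le1}[u]=O_p(1).\tag{S8}$$

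**Lemma S3.** *Suppose $\eta$ is bounded and $n\eta^4\to\infty$. With $O_p$ factors that do not depend on $w$,*
$$|\widehat Sw|\le O_p(\eta^{-1/2})[w],\qquad|\widehat Sw-Jf_w|\le O_p(n^{-1/2}\eta^{-3/2})[w],\tag{S9}$$
$$\sup_x\big|w^\top\widehat S\widehat A(x)\widehat Sw-\langle\zeta_w,\kappa_x\zeta_w\rangle\big|\le O_p(n^{-1/2}\eta^{-2})[w]^2.\tag{S10}$$

*Proof.* Let $S_n=K_n(K_n+\eta)^{-1}=J(\Sigma_n+\eta)^{-1}J^*$. Since $\|J(\Sigma_n+\eta)^{-1}\|\le\eta^{-1/2}$, we have $|S_nw|\le\eta^{-1/2}[w]$. Also $\|f_w\|\le[w]/\eta$. The resolvent identities
$$\widehat S-S_n=(\widehat K+\eta)^{-1}(\widehat K-K_n)(I-S_n),\qquad S_nw-Jf_w=J(\Sigma_n+\eta)^{-1}(\Sigma-\Sigma_n)f_w$$
and Lemma S2 then give (S9).

Because $\sup_x\|\widehat A(x)\|=O_p(1)$, replacing $\widehat Sw$ by $Jf_w$ in the quadratic form costs $O_p(n^{-1/2}\eta^{-2})[w]^2$. By (3), replacing $\widehat A$ by $A$ next costs $O_p(n^{-1/2}\eta^{-1})[w]^2$. Finally,
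$$J^*A(x)J=\frac1{n^2}\sum_{i\ne j}a_{ij}(x)\,\varphi_i\otimes\varphi_j,\qquad E[a_{12}(x)\,\varphi_1\otimes\varphi_2]=L^*\kappa_xL.$$
Apply Lemma S1 with $\psi_{ij}=\varphi_i\otimes\varphi_j$. Its moment condition holds by Cauchy–Schwarz and the fourth moments. It gives $\sup_x\|J^*A(x)J-L^*\kappa_xL\|=O_p(n^{-1/2})$. Multiplying by $\|f_w\|^2$ proves (S10). ∎

*Proof of Proposition 2.* By (S7),
$$\langle\zeta_w,\kappa_x\zeta_w\rangle=V_n^w(\kappa_x^\eta)+\frac1n\sum_iw_i^2\langle\sigma_i,\kappa_x\sigma_i\rangle.$$
Apply (S10) with $w=\xi$ and take $E^*$. By (S8), uniformly in $x$,
$$\operatorname{tr}\{\widehat S\widehat A(x)\widehat S\}=\frac1n\sum_i\langle\sigma_i,\kappa_x\sigma_i\rangle+o_p(1).$$
Applying (S10) with $w=\mathbf 1$ now proves the first claim.

The Hilbert–Schmidt norm of $n^{-1}\sum_i(\xi_i^2-1)\sigma_i\otimes\sigma_i$ is $O_p(n^{-1/2}\eta^{-1})$. The same argument therefore gives
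$$\xi^\top\widehat S\widehat A\widehat S\xi-\operatorname{tr}(\widehat S\widehat A\widehat S)=V_n^\xi(\kappa_x^\eta)+o_p(1).$$

It remains to show that $\xi^\top D(x)\xi-\operatorname{tr}D(x)$ is uniformly $o_p(1)$, where $D=\widehat A-A$. The matrix $\widehat A(x)$ takes at most $n^{2k}$ values. By the VC property, $\{A(x)\}$ has Frobenius covering numbers at most $(F_n/\epsilon)^c$ for $\epsilon\le F_n$, where $F_n=O_p(1)$. By (3), $\{D(x)\}$ has radius $O_p(n^{-1/2})$.

A centered Gaussian quadratic form has subexponential norm at most a constant times the Frobenius norm of its matrix. Chaining thus gives
$$E^*\sup_x|\xi^\top D(x)\xi-\operatorname{tr}D(x)|=O_p(n^{-1/2}\log n).$$
Since $\xi^\top A(x)\xi=V_n^\xi\{\kappa_x+e(x)\}$, the second claim follows. ∎

### SC.2 Removing the regularization

**Lemma S4.** *Under Assumption 4, $\sup_x|V_n^w(\kappa_x-\kappa_x^\eta)|\to_p0$ for $w=\mathbf 1$ and for $w=\xi$.*

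*Proof.* *(i) Pointwise convergence.* If $Kh=0$, then $\kappa_xh=0$ for $\nu$-almost every $x$, and hence on a dense set. Every $x$ is a limit from above of points in that set. By dominated convergence, $x\mapsto\kappa_x$ is continuous from above in $L_2$. Thus $\kappa_xh=0$ for all $x$, and symmetry gives $\kappa_x=\Pi\kappa_x\Pi$.

As $\eta\to0$, $S\to\Pi$ strongly and $\|S\|\le1$. Since $\kappa_x$ is Hilbert–Schmidt, $\|\kappa_x-\kappa_x^\eta\|_2\to0$. Degeneracy gives
$$EV_n^w(\kappa_x-\kappa_x^\eta)^2\le2\|\kappa_x-\kappa_x^\eta\|_2^2\to0.$$

*(ii) Equicontinuity.* Let $\varrho(x,y)=\|\kappa_x-\kappa_y\|_2$, which has polynomial covering numbers. By (F2), $V_n^w(\kappa_x)$ is asymptotically $\varrho$-equicontinuous. We need the same property for $V_n^w(\kappa_x^\eta)$, although the envelope of $\kappa_x^\eta$ may diverge.

This is a degenerate U-process in the i.i.d. variables $w_i\sigma_i$. By the randomization inequality (de la Peña and Giné, 1999, Theorem 3.5.3), its expected modulus is at most a constant times that of the process with independent signs attached to the nodes. Conditionally on the $w_i\sigma_i$, the latter is a Rademacher chaos. Its increments have subexponential norm at most a constant times
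$$\Big\{\frac1{n^2}\sum_{i,j}w_i^2w_j^2\langle\sigma_i,(\kappa_x-\kappa_y)\sigma_j\rangle^2\Big\}^{1/2}\le\|\Lambda_n\|\,\varrho(x,y),\qquad\Lambda_n=\frac1n\sum_iw_i^2\,\sigma_i\otimes\sigma_i .$$
By (S7),
$$E\|\Lambda_n\|\le\|S^2\|+(3E\|\sigma_1\|_2^4/n)^{1/2}\le1+\frac{c}{\eta\sqrt n},$$
which is bounded. Chaining therefore bounds the expected modulus at radius $\epsilon$ by $c\int_0^\epsilon\log(c/t)\,dt$, uniformly in $n$. A finite $\varrho$-net and step (i) complete the proof. ∎

*Proof of Theorem 1.* Proposition 2 and Lemma S4 give the first claim, and (4) gives the second. Under $P$, (F2) shows that $G_n$ and (S3) have a joint Gaussian limit with cross-covariance $E[e_{12}(x)s]$. Le Cam's third lemma gives $G_n\rightsquigarrow\mathbb G+E[e_{12}(\cdot)s]$ along the local sequence. ∎

*Proof of Corollary 1.* Work componentwise. By (S9) and step (ii) of Section SB,
$$\frac1{\sqrt n}\sum_i\widehat\xi_i\widehat v_i=\Big\langle\frac1n\sum_iv_i\varphi_i,f_{\mathbf 1}\Big\rangle+o_p(1).$$
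Replacing the sample mean by its expectation costs $O_p(n^{-1/2}\eta^{-1})$. The result is
$$\langle v,\zeta_{\mathbf 1}\rangle=\frac1{\sqrt n}\sum_i(Sv)(U_i).$$
The functions $Sv$ are centered and converge to $\Pi v$ in $L_2$. Combine this with (S4). ∎

*Proof of Corollary 2.* Take $\kappa_f=E[f\mid U_1,U_2]-Ef$ and $e(f)=f-E[f\mid U_1,U_2]$. Then
$$\widehat A(f)-A(f)=\frac{A(f)-(\mathbb P_nf-Ef)(\mathbf 1\mathbf 1^\top-I)}{n-1}.$$
By (F1), $\sup_f|\mathbb P_nf-Ef|=O_p(n^{-1})$ and $\sup_f|A(f)\mathbf 1|=O_p(1)$. Hence (3) holds. The identity $\kappa_f=\Pi\kappa_f\Pi$ follows from the density of the atoms of $\nu$. These facts and the VC and moment bounds are all that the proof of $\|\widehat W_n-W_n\|_\infty\to_p0$ uses. The remaining term is $V_n^{\mathbf 1}(e(f))+o_p(1)$, to which (F2) applies. ∎

## SD Inference and Efficiency

### SD.1 Critical values

*Proof of Theorem 2.* Proposition 2, Lemma S4, and (F2) give $\widehat G_n^*\rightsquigarrow\mathbb G$, conditionally in probability.

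For CvM, the dyadic law of large numbers and a finite net give $\Psi_n-\Psi\to_p0$ uniformly on compact sets of bounded measurable functions. Asymptotic tightness lets us replace $\Psi_n$ by $\Psi$ in both the statistic and its bootstrap version.

A continuous seminorm of a tight centered Gaussian element, if not almost surely zero, has a continuous distribution function that is strictly increasing on $(0,\infty)$ (Davydov et al., 1998, Theorem 11.1). Hence $c_n^*\to_pc_\alpha>0$.

The same theorem for convex functionals shows that $\Psi(\mathbb G+\mu)$ can have an atom only at the lower endpoint $c_0$ of its support. For CvM there is no atom, since the functional is a nonconstant quadratic polynomial along a Gaussian coordinate. For KS, an atom can matter only in the boundary case $c_0=c_\alpha$. As in Theorem 4 of HLS, the displayed limit is asserted when $\Pr\{\Psi(\mathbb G+\mu)=c_\alpha\}=0$, which covers CvM, $\mu=0$, and every KS drift outside that case. It then follows from Theorem 1. In the boundary case, the portmanteau theorem gives the same expression as a lower bound on the limit inferior. Anderson's inequality shows that the expression is at least $\alpha$.

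Under $P$ and given the nodes, the $e_{ij}$ are independent and centered. Their average conditional covariances converge in probability, and their fourth moments give the conditional Lyapunov condition. Markov's inequality transfers the equicontinuity in (F2) to the conditional law. Thus $G_n\rightsquigarrow\mathbb G$ given the nodes, in probability. Together with $\|\widehat G_n-G_n\|_\infty\to_p0$ and $c_n^*\to_pc_\alpha$, this proves the last claim. ∎

*Verification of Remarks 1 and 2.* For fixed $\eta$, (S7) gives
$$|\kappa_x^\eta-\kappa_y^\eta|(u,u')\le\|\sigma(u)\|_2\|\sigma(u')\|_2\,\varrho(x,y).$$
So $\{\kappa_x^\eta\}$ is VC type with envelope in $L_q$. Remark 1 follows from (4), Proposition 2, and (F2).

Along local sequences, $\sup_x|\widehat A(x)\mathbf 1|=O_p(1)$ by Section SB. Under a fixed nondegenerate null or a fixed alternative, consistency of $(\widehat\theta,\widehat\beta)$ gives
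$$n^{-1}|\widehat A(x)\mathbf 1|^2\to_pE\{E[r_x\mid U_1]^2\},$$
which is positive for some $x$. Remark 2 follows whenever $E\varepsilon^2>0$. ∎

### SD.2 Local population moments and variance bounds

*Proof of Proposition 3.* Put $h_i=h(U_i)$ and $t=E[vh]$. The latent variables of dyad $(1,2)$ have density
$$(1+h_1/\sqrt n)(1+h_2/\sqrt n)(1+s/n).$$
By (S1), $E[\varepsilon h_1\mid X]=g^\top t$. Write $E_n$ for expectation under the local law. Bayes' formula gives, in $L_2(F_X)$,
$$E_n[\varepsilon\mid X]=\frac{2g^\top t}{\sqrt n}+\frac{E[\varepsilon(h_1h_2+s)\mid X]-4g^\top t\,E[h_1\mid X]}n+O(n^{-3/2}).$$
With $\bar\theta_n=\theta_*+2t/\sqrt n$, the conditional mean of the shifted outcome is therefore
$$m(X,\bar\theta_n)+\frac{\pi_n(X)+b_n(X)}n.$$
Here $\pi_n$ does not depend on $b_n$ and converges in $L_2$ to
$$\pi=E[\varepsilon(h_1h_2+s)\mid X]-4g^\top t\,E[h_1\mid X]-2t^\top Ht .$$
Choosing $b_n=-\pi_n$ makes $H_0$ hold, which proves the second claim.

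In general, let $\theta_n$ be the least-squares parameter. Minimization gives $\|m(\cdot,\theta_n)-m(\cdot,\bar\theta_n)\|_2=O(n^{-1})$. Identification and $Q>0$ then give $\theta_n-\bar\theta_n=O(n^{-1})$. The first-order condition yields $n(\theta_n-\bar\theta_n)\to Q^{-1}E[g(\pi+b)]$, so $n\Delta_n(x)\to E[(\pi+b)q_x]$. Finally,
$$E[\pi q_x]=\langle h,\gamma_xh\rangle+E[e_{12}(x)s]-4E[d_xh]^\top t-2t^\top C(x)t=\langle h,\kappa_xh\rangle+E[e_{12}(x)s].\qquad∎$$

*Proof of Theorem 3.* Take bounded, centered, orthonormal functions $h_1,\ldots,h_M$ and an admissible $s$ with $\|s\|_2^2=2$. For part (i), take $M=0$. Under $P$ and along a subsequence,
$$\Big(T_n,\ \frac1n\sum_{i<j}s_{ij},\ \Big(\frac1{\sqrt n}\sum_ih_l(U_i)\Big)_{l\le M}\Big)\rightsquigarrow(T,N_0,\ldots,N_M),$$
where $N=(N_0,\ldots,N_M)$ is standard normal.

Apply Le Cam's third lemma to the sequence $(\sum_lt_lh_l,\,t_0s,\,0)$. Local unbiasedness and Proposition 3 give, for every $t\in\mathbb R^{M+1}$,
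$$E\big[Te^{t^\top N-|t|^2/2}\big]=t_0E[e_{12}(x)s]+\sum_{j,l=1}^Mt_jt_l\langle h_j,\kappa_xh_l\rangle .$$
We may assume $ET^2<\infty$. The exponential is the generating function of the Hermite polynomials, so
$$E[T\mid N]=E[e_{12}(x)s]\,N_0+\sum_{j,l}\langle h_j,\kappa_xh_l\rangle(N_jN_l-1\{j=l\}).$$
Consequently,
$$ET^2\ge E[e_{12}(x)s]^2+2\sum_{j,l}\langle h_j,\kappa_xh_l\rangle^2.$$
Admissible functions $s$ approximate $e_{12}(x)$ in $L_2$, by truncation and conditional centering. Taking the supremum over $s$ proves the bound in (i). Letting the $h_l$ run through a basis proves the bound in (ii).

Attainment in (i) follows from Theorem 1 and Proposition 3. For (ii), (4) and (F2) show that the limit under $P$ is the double Wiener integral of $\kappa_x$ plus $\mathbb G(x)$, which has the stated variance. By the third lemma, its limiting mean under $(h,s,0)$ is $\langle h,\kappa_xh\rangle+E[e_{12}(x)s]$. This equals $\lim_nn\Delta_n(x)$. ∎

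### SD.3 The cone test

*Proof of Theorem 4.* *(i)* By (S8) and (S10), uniformly over $|u|\le\rho_n$ and $x$,
$$u^\top\widehat S\widehat A(x)\widehat Su=\langle\zeta_u,\kappa_x\zeta_u\rangle+O_p\{(n\eta^4)^{-1/4}\}.$$
Hence $D_n\ge\operatorname{dist}(\widehat G_n,\mathcal C)-o_p(1)$.

For the reverse bound, fix a bounded function $h$ and take $u_i=h(U_i)/\sqrt n$. Then $|u|\le\rho_n$ for large $n$. The element $\zeta_u=n^{-1}\sum_ih(U_i)\sigma_i$ has mean $Sh$ and variance $O\{(n\eta)^{-1}\}$. Thus $\zeta_u\to_p\Pi h$, and $\langle\zeta_u,\kappa_x\zeta_u\rangle\to_p\langle h,\kappa_xh\rangle$ uniformly in $x$.

For a dense sequence of bounded functions $h_l$ and each fixed $M$, it follows that
$$D_n\le\min_{l\le M}\sup_x|\widehat G_n(x)+\langle h_l,\kappa_xh_l\rangle|+o_p(1).$$
Apply Theorem 1 and let $M\to\infty$. The two bounds give $D_n\rightsquigarrow\operatorname{dist}(\mathbb G+\mu,\mathcal C)$.

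Along a local null, $\Delta_n=0$, so Proposition 3 gives $\mu\in\mathcal C$. The limit of $D_n$ is then at most $\|\mathbb G\|_\infty$, and $c_n^*\to_pc_\alpha$ proves the level claim. In general, the limit is at least $\operatorname{dist}(\mu,\mathcal C)-\|\mathbb G\|_\infty$, which proves the power bound.

*(ii)* Choose $b_n$ as in Proposition 3, so that $(h,0,b)$ satisfies $H_0$. That proposition gives $E[bq_x]=-\langle h,\kappa_xh\rangle$, which is also the drift of $(0,0,b)$.

Under these two sequences, the data are the same function of the latent variables, and only the node density differs. By (S3), the likelihood ratio converges to that of two unit-variance normal laws whose means differ by $\|h\|_2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\|h\|_2-z_{1-\alpha})$. ∎
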